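\documentclass{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\IL}[1]{{_{a}}I^{#1}_{t}}
\newcommand{\IR}[1]{{_{t}}I^{#1}_{b}}
\newcommand{\DC}{{^{C}_{a}}D^{\alpha}_{t}}
\newcommand{\DR}{{_{t}}D^{\alpha}_{b}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title[Sharp conditions on the variable order]{Sharp conditions on the order
in the fractional variational calculus of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine which variable orders admit an Euler--Lagrange equation when no
differentiability along the extremizer is assumed. The Lagrangian depends on
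$y$, $y'$, a Caputo derivative of order $\alpha(t,\tau)$ and a
Riemann--Liouville integral of order $\beta(t,\tau)$. For the momentum form of
the equation we give a necessary and sufficient condition on orders that are
continuous for $\tau<t$. The usual positive lower bounds on $1-\alpha$ and
$\beta$ are replaced by a sharp triple logarithmic one. For the classical form
we consider $C^3$ Lagrangians that are nondegenerate in $y'$, and a class of
orders containing all H\"older continuous functions of $t$ and all $C^1$
functions of $(t,\tau)$. In this class the equation holds in the open interval
for every such problem, with continuous terms, if and only if the two functions
$1$ and $\beta(t,t)$ have continuous right Riemann--Liouville derivatives of
order $\alpha$ there.
\end{abstract}

\maketitle

\section{Introduction}

Integrals and derivatives of non-integer order are a standard tool for
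describing memory \cite{SKM}. Samko and Ross allowed the order itself to be a
function \cite{RossSamko,SamkoRoss}, and their operators are used to model
media whose memory changes in time \cite{Coimbra,Lorenzo}. Variational
problems with fractional derivatives go back to Riewe \cite{Riewe}. For the
variable order theory we refer to the book \cite{ATT}.

Odzijewicz, Malinowska and Torres \cite{OMT} considered the problem of
extremizing
\begin{equation}
\label{eq:P}
\cJ[y]=\int_a^b F\bigl(t,y(t),y'(t),\DC y(t),\IL{\beta}y(t)\bigr)\,dt,
\qquad y(a)=y_a,\quad y(b)=y_b,
\end{equation}
where $\alpha=\alpha(t,\tau)$ and $\beta=\beta(t,\tau)$. Their main result
\cite[Theorem~3.5]{OMT} is that $C^1$ extremizers satisfy
\begin{equation}
\label{eq:EL}
\partial_2F-\frac{d}{dt}\partial_3F+\DR\partial_4F+\IR{\beta}\partial_5F=0 .
\end{equation}
It has two kinds of hypotheses. The orders must satisfy $1-\alpha>1/n$ and
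$\beta>1/n$ for some $n$. In addition, every term of \eqref{eq:EL} is assumed
to exist and to be continuous along the unknown extremizer.

Hypotheses of the second kind are kept in later extensions such as
\cite{Noether,Herglotz}, and bounds of the first kind are kept in the recent
work \cite{Abbas} on time scales. For constant order, a priori
differentiability can be avoided by a du Bois-Reymond argument \cite{Lazo}.
The result closest to ours is due to Bourdin, Odzijewicz and Torres
\cite[Theorem~2 and \S4.3]{BOT}. For Sobolev minimizers, Lagrangians of
polynomial growth and integrals of order bounded away from zero, they obtain
the \emph{momentum form}
\begin{equation}
\label{eq:ELm}
\frac{d}{dt}\bigl(\partial_3F+\IR{1-\alpha}\partial_4F\bigr)
=\partial_2F+\IR{\beta}\partial_5F .
\end{equation}
To pass from \eqref{eq:ELm} to \eqref{eq:EL}, they again assume that the two
summands on the left are separately absolutely continuous \cite[\S4.1]{BOT}.

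Here we keep the admissible functions of \cite{OMT} and replace both kinds of
hypotheses by exact conditions on the orders.

First, among all orders with values in $(0,1)$ that are continuous for
$\tau<t$, we characterize those for which \eqref{eq:ELm} is a necessary
condition for all Lagrangians that are measurable in $t$ and $C^1$ in the other
variables, with local bounds. In particular, for $F\in C^1$, equation
\eqref{eq:ELm} holds at every point of $[a,b]$ if $1-\alpha$ and $\beta$ are at
least $c\ln\ln\ln(1/r)/\ln(1/r)$ for small $r=t-\tau$, with $c>1$. This is false
for $c=1$.

Our principal result concerns \eqref{eq:EL} itself. Let the orders satisfy
Assumption~\ref{ass} below; for instance, they may be H\"older continuous
functions of $t$ with an arbitrarily small exponent. We prove that
\eqref{eq:EL} holds in $(a,b)$, with continuous terms, for every $F\in C^3$
and every extremizer, wherever $\partial_3^2F\neq0$, if and only if
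\[
\DR1\quad\text{and}\quad\DR[\beta(t,t)]\quad
\text{exist and are continuous in }(a,b).
\]
We also translate this into an explicit condition on the increments of the
orders. In form, the criterion resembles the $T(1)$ theorem \cite{DJ}. It shows
that the smoothness required of $\alpha$ is governed by the value of $\alpha$.
For a Weierstrass function $\alpha(t)$ of H\"older exponent $1/2$, we exhibit a
strictly convex quadratic problem whose minimizer satisfies \eqref{eq:EL} at
exactly those interior points where $\alpha(t)<1/2$.

The operators are recalled in \S\ref{sec:prelim}. In \S\ref{sec:MR} we study
their continuity (Theorem~\ref{thm:cont}) and differentiability
(Theorem~\ref{thm:diff}), and then prove the two optimality conditions
(Theorems~\ref{thm:momentum} and \ref{thm:main}). Examples showing sharpness
are given in \S\ref{sec:ex}.

\section{Preliminaries}
\label{sec:prelim}

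For $\sigma>0$ put $k(x,\sigma)=x^{\sigma-1}/\Gamma(\sigma)$ if $x>0$, and
$k(x,\sigma)=0$ if $x\le0$. An \emph{order} is a continuous function from
$\{(t,\tau):a\le\tau<t\le b\}$ to $(0,1)$. It may approach $0$ or $1$ near the
diagonal.

\begin{defn}[Riemann--Liouville integrals of variable order]
The left and right integrals of order $\sigma(\cdot,\cdot)$ are
\begin{gather*}
\IL{\sigma}u(t)=\int_a^tk\bigl(t-\tau,\sigma(t,\tau)\bigr)u(\tau)\,d\tau,\\
\IR{\sigma}u(t)=\int_t^bk\bigl(s-t,\sigma(s,t)\bigr)u(s)\,ds,
\end{gather*}
whenever they converge absolutely. We write $\IL{\sigma}u\in C[a,b]$ if the
first one converges for all $t\in(a,b]$ and extends to a continuous function on
$[a,b]$.
\end{defn}

\begin{defn}[Derivatives of variable order]
The left Caputo derivative is $\DC u=\IL{1-\alpha}u'$. The right
Riemann--Liouville derivative is $\DR u=-\frac{d}{dt}\,\IR{1-\alpha}u$, at the
points where this ordinary derivative exists.
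\end{defn}

We abbreviate
\[
K=\IL{1-\alpha},\qquad K^*=\IR{1-\alpha},\qquad
H=\IL{\beta},\qquad H^*=\IR{\beta}.
\]
We shall use Euler's Beta integral
\begin{equation}
\label{eq:beta}
\int_x^sk(\xi-x,\sigma)\,k(s-\xi,\sigma')\,d\xi=k(s-x,\sigma+\sigma')
\qquad(\sigma,\sigma'>0)
\end{equation}
and the following consequence of $\frac12\le\Gamma(1+\sigma)\le1$:
\begin{equation}
\label{eq:gamma}
\sigma x^{\sigma-1}\le k(x,\sigma)\le2\sigma x^{\sigma-1}
\qquad(x>0,\ 0<\sigma<1).
\end{equation}
Finally, let $\Lambda(x)=1+|\ln x|$. For $x,\xi>0$ one has
\begin{equation}
\label{eq:Lambda}
\Lambda(x\xi)^{\pm1}\le\Lambda(x)^{\pm1}\Lambda(\xi).
\end{equation}

\section{Main results}
\label{sec:MR}

In \S\ref{sub:cont} we find where variations can be placed for an arbitrary
order, and we justify integration by parts there. In \S\ref{sub:diff} we decide
when a right integral is continuously differentiable. These results are applied
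to problem \eqref{eq:P} in \S\ref{sub:var}.

\subsection{Continuity and integration by parts}
\label{sub:cont}

For an order $\sigma$, let $U_\sigma$ be the largest open subset of $(a,b)$ on
which $\IL{\sigma}1$ is finite and continuous.

\begin{thm}
\label{thm:cont}
Let $\sigma$ be an order and $u\in C[a,b]$.
\begin{enumerate}
\item[(a)] If $g$ is bounded and measurable, then $\IR{\sigma}g$ is locally
integrable in $U_\sigma$. If moreover $u$ has compact support in $U_\sigma$,
then $\IL{\sigma}u\in C[a,b]$ and
\begin{equation}
\label{eq:ibp}
\int_a^bg\;\IL{\sigma}u\,dt=\int_a^bu\;\IR{\sigma}g\,dt .
\end{equation}
\item[(b)] If $\IL{\sigma}u\in C[a,b]$, then $u=0$ on $(a,b)\setminus U_\sigma$.
\item[(c)] Suppose that, for some $c>1$ and all sufficiently small $r=t-\tau$,
\begin{equation}
\label{eq:lll}
\sigma(t,\tau)\ge c\,\frac{\ln\ln\ln(1/r)}{\ln(1/r)} .
\end{equation}
Then $\IL{\sigma}$ and $\IR{\sigma}$ are bounded operators on $C[a,b]$,
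$U_\sigma=(a,b)$, and \eqref{eq:ibp} holds for all $u,g\in C[a,b]$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $m=\IL{\sigma}1$. Where $m$ is finite,
\begin{equation}
\label{eq:split}
\IL{\sigma}u=um+E,\qquad
E(t)=\int_a^tk\bigl(t-\tau,\sigma(t,\tau)\bigr)\bigl(u(\tau)-u(t)\bigr)\,d\tau .
\end{equation}
Multiply the kernel by a continuous function of $t-\tau$ with values in $[0,1]$
that vanishes on $[0,\rho/2]$ and equals $1$ on $[\rho,\infty)$. This makes $E$
continuous and changes $E(t)$ by at most
$m(t)\sup_{|s-s'|\le\rho}|u(s)-u(s')|$. Hence $E$ is continuous on every open
set on which $m$ is bounded.

(a) Let $u$ have compact support in $U_\sigma$. By \eqref{eq:split},
$\IL{\sigma}u$ is continuous on $U_\sigma$. It is also continuous outside the
support of $u$, where the integrand is not singular. The same applies to $|u|$,
so Tonelli's theorem gives
$\int|u|\,\IR{\sigma}|g|=\int|g|\,\IL{\sigma}|u|<\infty$. This proves the local
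integrability, and \eqref{eq:ibp} follows from Fubini's theorem.

(b) Suppose, say, that $u\ge c_0>0$ on $[t_0-2\rho,t_0+2\rho]\subset(a,b)$. The
kernel is bounded for $|t-t_0|\le\rho$ and $\tau\le t_0-2\rho$. For these $t$ we
thus have $c_0m(t)\le\IL{\sigma}u(t)+C$. So $m$ is bounded near $t_0$, and by
\eqref{eq:split} it is continuous near $t_0$. Hence $t_0\in U_\sigma$.

(c) Put $L=\ln(1/r)$. Since $xe^{-x}$ decreases for $x\ge1$, inequalities
\eqref{eq:gamma} and \eqref{eq:lll} give, for small $r$,
\[
k(r,\sigma)\le\frac{2\sigma Le^{-\sigma L}}{rL}
\le\frac{2c\ln\ln L}{rL(\ln L)^c}.
\]
The substitution $\ell=\ln L$ shows that the right-hand side is integrable at
$r=0$. Thus the kernel is dominated by an integrable function of $t-\tau$. The
cutoff used above then exhibits both integrals of $u$ as uniform limits of
continuous functions. Boundedness and \eqref{eq:ibp} follow from the same
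domination.
\end{proof}

\subsection{Differentiability}
\label{sub:diff}

Throughout this subsection we make the following assumption.

\begin{ass}
\label{ass}
The functions $\alpha,\beta:[a,b]^2\to(0,1)$ are continuous and have continuous
partial derivatives in $\tau$. The diagonal values
\[
\alpha_0(t)=\alpha(t,t),\qquad\beta_0(t)=\beta(t,t)
\]
are H\"older continuous with some positive exponent. The differences
$\alpha(t,\tau)-\alpha_0(t)$ and $\beta(t,\tau)-\beta_0(t)$ are H\"older
continuous in $t$, uniformly in $\tau$, with an exponent
$\mu\in(\max\alpha_0,1)$.
\end{ass}

For orders that depend only on $t$, this is just H\"older continuity. Fix
$\varepsilon>0$ such that $\alpha_0,\beta_0$ are $\varepsilon$-H\"older and
$\alpha,\beta$ take values in $[2\varepsilon,1-2\varepsilon]$. Let
$J\subset(a,b)$ be an open interval. For $t\in J$ we write
\[
\theta=\alpha_0(t),\qquad\delta(s)=\alpha_0(s)-\theta,\qquad
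\Delta_hg(t)=g(t+h)-g(t).
\]
The symbols $O$ and $o$ refer to $\rho\downarrow0$. Unless $t$ is said to be
fixed, they and the constants $C$ are uniform for $t$ in compact subsets of $J$.
The letter $\omega$ denotes a bounded nondecreasing function with
$\omega(0+)=0$.

For $0<x\le2(b-a)$, $2\varepsilon\le\sigma\le1$ and $i,l\le2$ we have
\begin{equation}
\label{eq:kernel}
|\partial_x^i\partial_\sigma^lk(x,\sigma)|
\le Cx^{\sigma-1-i}\Lambda(x)^l\le Cx^{\varepsilon-1-i}.
\end{equation}
Since $|\delta(s)|\le C|s-t|^\varepsilon$, we also have
\begin{equation}
\label{eq:freeze}
x^{\pm\delta(s)}\le C\qquad\text{if }|s-t|\le2x .
\end{equation}
For $0\le q\le1-2\varepsilon$ and $l\in\{-1,0,1\}$, the substitution $x=\rho\xi$
and \eqref{eq:Lambda} give
\begin{equation}
\label{eq:near}
\int_0^{6\rho}\Lambda(x)^l\,x^{-q-C\rho^\varepsilon}\,dx
=O\bigl(\rho^{1-q}\Lambda(\rho)^l\bigr).
\end{equation}

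\begin{defn}
Let $j\in\{0,1\}$. A function $g\in C(J)$ belongs to $\cD_j(J)$ if, locally
uniformly for $t\in J$,
\begin{gather}
\Delta_\rho g(t)=o\bigl(\rho^{\alpha_0(t)}\Lambda(\rho)^{-j}\bigr),
\tag{D1}\\
\int_0\frac{g(t+r)-g(t)}{r^{1+\alpha_0(t)}}\,\Lambda(r)^j\,dr
\quad\text{converges at $r=0$ as an improper integral.}
\tag{D2}
\end{gather}
\end{defn}

Membership in $\cD_j$ is a local property. By \eqref{eq:freeze}, condition (D1)
also holds for $\Delta_{-\rho}g(t)$. Abel's test for uniform convergence shows
that $\cD_1(J)\subset\cD_0(J)$.

Suppose that $u\in C(J)$ satisfies
\begin{equation}
\label{eq:stable}
\Delta_\rho u(t)=\sum_ic_i(t)\Delta_\rho g_i(t)
+O\Bigl(\sum_i|\Delta_\rho g_i(t)|^2+\rho^\nu\Bigr),
\qquad\nu>\sup_J\alpha_0,
\end{equation}
with finitely many (possibly no) $g_i\in\cD_0(J)$ and locally bounded $c_i$. The
remainder is then $O(\rho^{2\theta}+\rho^\nu)$, so $u\in\cD_0(J)$. In particular,
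a $C^2$ function of finitely many members of $\cD_0(J)$ belongs to $\cD_0(J)$.

We first reduce $K^*$ to the operator
\[
Rg(x)=\int_x^bk\bigl(s-x,1-\alpha_0(s)\bigr)g(s)\,ds .
\]

\begin{lem}
\label{lem:reduce}
If $g\in C[a,b]$, then $K^*g-Rg\in C^1[a,b]$.
\end{lem}

\begin{proof}
Let $d(s,x)=k(s-x,1-\alpha(s,x))-k(s-x,1-\alpha_0(s))$ for $x<s$. We have
$|\alpha(s,x)-\alpha_0(s)|\le C(s-x)$. By \eqref{eq:kernel},
$|d|\le C(s-x)^\varepsilon$ and $|\partial_2d|\le C(s-x)^{\varepsilon-1}$.
Hence $d(s,x)=-\int_x^s\partial_2d(s,\xi)\,d\xi$, and
\[
K^*g(x)-Rg(x)=-\int_x^b\int_\xi^b\partial_2d(s,\xi)g(s)\,ds\,d\xi .
\]
The inner integral is continuous in $\xi$.
\end{proof}

The next lemma recovers the smoothness of the order from that of $R1$.
Linearizing $R1$ with respect to the order produces a power-logarithmic kernel.
We invert it by integrating with respect to the order, a device that goes back
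to Volterra (see \cite[\S32]{SKM}). The point is that the remaining error is
quadratic in $\delta$. Second differences are used as in \cite{Zygmund}.

\begin{lem}
\label{lem:inverse}
Fix $t\in J$, and let $g\in C[a,b]$ and $f=g-g(t)$. Consider one of the two cases
\[
j=0,\quad P=Rf;\qquad\qquad j=1,\quad g=\alpha_0,\quad P=R1 .
\]
Suppose that $P$ is differentiable at $t$ and that
$|\delta(s)f(s)|\le C|s-t|^\nu$ on $[a,b]$, where $0<\nu<1$. Then, for
$h=\pm\rho$,
\begin{equation}
\label{eq:mean}
M_t(h):=\frac1h\int_t^{t+h}f(s)\,ds
=o\bigl(\rho^\theta\Lambda(\rho)^{-j}\bigr)+O\bigl(\rho^\nu\Lambda(\rho)\bigr).
\end{equation}
The estimate is locally uniform in $t$ if $R1\in C^1(J)$ (and $Rg\in C^1(J)$ when
$j=0$), the bound on $\delta f$ is locally uniform, and $\nu=\nu(t)$ stays in a
compact subset of $(0,1)$.
\end{lem}

\begin{proof}
Let $W(x)=\int_x^bn(s-x,s)\phi(s)\,ds$, where $n$ is smooth in its first
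variable on $(0,\infty)$. Splitting the integral at $s=t+4\rho$ gives
\begin{multline}
\label{eq:second}
|\Delta_h^2W(t)|\le
4\sup_{|x-t|\le2\rho}\int_x^{t+4\rho}|n(s-x,s)\phi(s)|\,ds\\
+\rho^2\int_{4\rho}^{b-t}\sup_{r/2\le x\le2r}
|\partial_x^2n(x,t+r)|\,|\phi(t+r)|\,dr .
\end{multline}
In the first integral, $|s-t|\le4\rho$ and $0<s-x\le6\rho$.

\emph{Step 1.} Put
\[
n_0(x)=k(x,\theta),\qquad n_1(x)=\int_\theta^3k(x,\sigma)\,d\sigma,\qquad
N(x)=\int_x^bn_j(s-x)P(s)\,ds .
\]
Since $\int_\theta^3x^\sigma d\sigma\le Cx^\theta/\Lambda(x)$, we have
$|n_j^{(i)}(x)|\le Cx^{\theta-1-i}\Lambda(x)^{-j}$ for $i\le2$. Write
\[
P(s)=P(t)+P'(t)(s-t)+\phi(s),\qquad|\phi(s)|\le\omega(|s-t|)\,|s-t| .
\]
The affine part contributes to $N$ a function that is smooth for $x<b$, so it
contributes $O(\rho^2)$ to $\Delta_h^2N(t)$. By \eqref{eq:second},
\eqref{eq:near} and \eqref{eq:Lambda}, the contribution of $\phi$ is at most
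\[
C\rho^{1+\theta}\Lambda(\rho)^{-j}
\Bigl(\omega(4\rho)+\int_4^\infty\omega(\rho\xi)\,\xi^{\theta-2}
\Lambda(\xi)\,d\xi\Bigr).
\]
As $\theta\le1-2\varepsilon$, dominated convergence yields
\begin{equation}
\label{eq:N}
\Delta_h^2N(t)=o\bigl(\rho^{1+\theta}\Lambda(\rho)^{-j}\bigr).
\end{equation}

\emph{Step 2.} For $0\le\xi\le1$ let
\[
W_\xi(x)=\int_x^bk\bigl(s-x,1-\xi\delta(s)\bigr)f(s)\,ds .
\]
If $j=0$, then $N=W_1$ by \eqref{eq:beta} and Fubini's theorem. If $j=1$, then
$f=\delta$, and in the same way
\begin{align*}
N(x)&=\int_x^b\int_{1-\delta(s)}^{4-\alpha_0(s)}k(s-x,\sigma)\,d\sigma\,ds\\
&=\int_0^1W_\xi(x)\,d\xi+\int_1^3k(b-x,\sigma+1)\,d\sigma
+\int_a^b\int_3^{4-\alpha_0(s)}k(s-x,\sigma)\,d\sigma\,ds .
\end{align*}
The second term is smooth for $x<b$. The third has a Lipschitz derivative,
because so do the functions $k(\cdot,\sigma)$, $3\le\sigma\le4$, uniformly on
bounded subsets of $\mathbb{R}$. Both terms therefore have second differences
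$O(\rho^2)$ at $t$.

\emph{Step 3.} The kernel $n(x,s)=k(x,1-\xi\delta(s))-1$ satisfies, for
$0<x\le2(b-a)$,
\[
|n(x,s)|\le C|\delta(s)|\Lambda(x)x^{-|\delta(s)|},\qquad
|\partial_x^2n(x,s)|\le C|\delta(s)|x^{-2-|\delta(s)|}.
\]
Let $A$ be a primitive of $g$. Then $\int_x^bf$ differs from $-A(x)$ by an affine
function. Apply \eqref{eq:second} with $\phi=f$, and use \eqref{eq:freeze} and
\eqref{eq:near}. Uniformly in $\xi$, we get
\[
|\Delta_h^2W_\xi(t)+\Delta_h^2A(t)|
\le C\rho^{1+\nu}\Lambda(\rho)+C\rho^2\int_{4\rho}^\infty r^{\nu-2}\,dr
\le C\rho^{1+\nu}\Lambda(\rho).
\]
Together with \eqref{eq:N} and Step 2, this gives
\[
M_t(2h)-M_t(h)=\frac{\Delta_h^2A(t)}{2h}
=o\bigl(\rho^\theta\Lambda(\rho)^{-j}\bigr)+O\bigl(\rho^\nu\Lambda(\rho)\bigr).
\]
Replace $h$ by $2^{-i}h$ and sum over $i\ge1$. Since $M_t(h)\to0$ as $h\to0$, we
obtain \eqref{eq:mean}.

The function $P$ entered the estimates only through $|P(t)|$, $|P'(t)|$ and
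$\omega$. As $Rf=Rg-g(t)R1$, the last assertion follows.
\end{proof}

For constant order, part (b) of the next theorem is a local form of the
classical description of fractional integrals by truncated Marchaud derivatives
\cite[\S13]{SKM}. Part (a) is a nonlinear statement about the order itself.

\begin{thm}
\label{thm:diff}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] $K^*1\in C^1(J)$ if and only if $\alpha_0\in\cD_1(J)$.
\item[(b)] Let $K^*1\in C^1(J)$, and let $g\in C[a,b]$ be locally H\"older
continuous in $J$. Then $K^*g\in C^1(J)$ if and only if $g\in\cD_0(J)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:reduce} we may replace $K^*$ by $R$. In case (a) put $j=1$ and
$g=\alpha_0$; in case (b) put $j=0$. Let $f=g-g(t)$. Each of the two steps below
treats both cases. The argument for (a) does not use (b), so in case (b) we may
use that $\alpha_0\in\cD_1(J)$.

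\emph{Step 1: continuous differentiability implies \textup{(D1)}.} Observe that
\[
\Delta_\rho g(t)=M_t(\rho)-M_{t+\rho}(-\rho).
\]
Thus, whenever Lemma~\ref{lem:inverse} applies locally uniformly with a H\"older
continuous exponent $\nu(t)$, we have
\begin{equation}
\label{eq:incr}
\Delta_{\pm\rho}g(t)=o\bigl(\rho^\theta\Lambda(\rho)^{-j}\bigr)
+O\bigl(\rho^{\nu}\Lambda(\rho)\bigr).
\end{equation}
Here the exponents at $t\pm\rho$ have been replaced by those at $t$, as in
\eqref{eq:freeze}.

In case (a), suppose that $|\delta(s)|\le C|s-t|^{c\theta}$ for some
$c\in(0,1]$. This is true for $c=\varepsilon$. By \eqref{eq:incr} with
$\nu=\min\{2c\theta,\mu\}$, the same bound holds with $\min\{3c/2,1\}$ in place
of $c$. After finitely many steps it holds with $c=1$. One more application, with
$\nu=\min\{2\theta,\mu\}>\theta$, gives (D1).

In case (b), shrink $J$ so that $g$ is $\lambda$-H\"older in $J$ with
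$\lambda>0$. Then \eqref{eq:incr} holds with
$\nu=\min\{\theta+\lambda,\mu\}>\theta$, and (D1) follows.

\emph{Step 2: under \textup{(D1)}, continuous differentiability is equivalent to
\textup{(D2)}.} By (D1),
$|f(s)|\le\omega(r)r^\theta\Lambda(r)^{-j}$ on $[a,b]$, where $r=|s-t|$. Define
\[
n(x,s)=\begin{cases}
k(x,1-\alpha_0(s))-k(x,1-\theta)&\text{if }j=1,\\
k(x,1-\alpha_0(s))f(s)&\text{if }j=0,
\end{cases}
\]
and $Q(x)=\int_x^bn(s-x,s)\,ds$. Then $R1(x)=Q(x)+k(b-x,2-\theta)$ in case (a),
and $Rg(x)=Q(x)+g(t)R1(x)$ in case (b). In both cases the difference quotients of
the last term at $x=t$ converge locally uniformly in $t$. A continuous function
is $C^1$ exactly when its backward difference quotients converge locally
uniformly. So it remains to examine $(Q(t-\rho)-Q(t))/\rho$.

By \eqref{eq:kernel},
\[
|\partial_x^in(x,s)|\le C|f(s)|\Lambda(x)^jx^{-\theta-|\delta(s)|-i}
\qquad(i\le2).
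\]
By \eqref{eq:near}, the points with $|s-t|\le\rho$ contribute at most
$C\rho\,\omega(\rho)$ to $Q(t-\rho)$ and to $Q(t)$. For $s=t+r$ with $r>\rho$,
Taylor's formula and \eqref{eq:freeze} give
\[
|n(r+\rho,s)-n(r,s)-\rho\,\partial_xn(r,s)|\le C\rho^2\omega(r)r^{-2}.
\]
Since $\rho\int_\rho^\infty\omega(r)r^{-2}\,dr\to0$, it follows that
\begin{equation}
\label{eq:quot}
\frac{Q(t-\rho)-Q(t)}{\rho}=\int_\rho^{b-t}\partial_xn(r,t+r)\,dr+o(1).
\end{equation}
Now $\partial_xk(r,1-\theta)=-\kappa(\theta)r^{-1-\theta}$, where
$\kappa(\theta)=\theta/\Gamma(1-\theta)>0$. Expand with respect to the order and
use $|\delta(t+r)|\Lambda(r)\le Cr^\theta$. For $r<1$ this gives
\[
\partial_xn(r,t+r)
=-m_j(r)\,\frac{f(t+r)\Lambda(r)^j}{r^{1+\theta}}+O(r^{\theta-1}),
\]
where
\[
m_0=\kappa(\theta),\qquad
m_1(r)=\kappa(\theta)+\frac{\kappa'(\theta)-\kappa(\theta)}{\Lambda(r)} .
\]
For small $r$, both $m_j$ and $1/m_j$ are monotone in $r$ and uniformly bounded.
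By Abel's test, the right-hand side of \eqref{eq:quot} converges locally
uniformly if and only if (D2) holds.
\end{proof}

We also need a smoothing estimate of Hardy--Littlewood type
(cf.\ \cite{RossSamko}) in which the rough part of a left integral is kept
explicitly.

\begin{lem}
\label{lem:smooth}
Let $0\le\lambda\le\mu-\varepsilon$, and let $u\in C[a,b]$ be locally
$\lambda$-H\"older in $J$ (no condition if $\lambda=0$). Let
$\sigma\in\{1-\alpha,\beta\}$ and $\sigma_0(t)=\sigma(t,t)$. Then
\begin{equation}
\label{eq:left}
\Delta_\rho(\IL{\sigma}u)(t)=B_\sigma u(t)\,\Delta_\rho\sigma_0(t)
+O\bigl(|\Delta_\rho\sigma_0(t)|^2+\rho^{\lambda+\varepsilon}\bigr),
\end{equation}
where
$B_\sigma u(t)=\int_a^t\partial_\sigma k(t-\tau,\sigma(t,\tau))u(\tau)\,d\tau$
defines a bounded operator on $C[a,b]$. If $K^*1\in C^1(J)$, then also
$\Delta_\rho(K^*u)(t)=O(\rho^{\lambda+\varepsilon})$.
\end{lem}

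\begin{proof}
The assertion about $B_\sigma$ follows from \eqref{eq:kernel}, as in
Theorem~\ref{thm:cont}(c). Let $f=u-u(t)$, so that $|f(s)|\le C|s-t|^\lambda$.
Let $\varsigma$ be any measurable function with values in $[2\varepsilon,1]$.
Splitting at $|s-t|=2\rho$ and using \eqref{eq:kernel}, we get
\begin{multline}
\label{eq:HL}
\int_a^b\bigl|k(\pm(s-t-\rho),\varsigma(s))-k(\pm(s-t),\varsigma(s))\bigr|
\,|f(s)|\,ds\\
\le C\rho^\lambda\int_0^{3\rho}x^{\varepsilon-1}\,dx
+C\rho\int_{2\rho}^\infty r^{\lambda+\varepsilon-2}\,dr
\le C\rho^{\lambda+\varepsilon}.
\end{multline}
Since $Ru=Rf+u(t)R1$, this and Lemma~\ref{lem:reduce} prove the last assertion.

For the left integral, use \eqref{eq:HL} with $\varsigma(s)=\sigma(t+\rho,s)$ for
$f$, and a translation of $\tau$ for the constant part:
\begin{align*}
(\IL{\sigma}f)(t+\rho)
&=\int_a^tk\bigl(t-\tau,\sigma(t+\rho,\tau)\bigr)f(\tau)\,d\tau
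+O(\rho^{\lambda+\varepsilon}),\\
(\IL{\sigma}1)(t+\rho)
&=\int_a^tk\bigl(t-\tau,\sigma(t+\rho,\tau+\rho)\bigr)\,d\tau+O(\rho).
\end{align*}
By Assumption~\ref{ass}, both orders on the right are equal to
$\sigma(t,\tau)+\Delta_\rho\sigma_0(t)+O(\rho^\mu)$. Taylor's formula with
respect to the order and \eqref{eq:kernel} now give \eqref{eq:left}.
\end{proof}

\subsection{The fundamental variational problem}
\label{sub:var}

Let $\alpha,\beta$ again be arbitrary orders. A \emph{Lagrangian} is a function
$F(t,y,v,z,w)$ on $[a,b]\times\mathbb{R}^4$ that is measurable in $t$ and $C^1$
in the other variables, with $F,\partial_2F,\dots,\partial_5F$ bounded on bounded
sets. Along a function $y$, these are evaluated at
\[
\{y\}(t)=\bigl(t,y(t),y'(t),Ky'(t),Hy(t)\bigr).
\]

\begin{defn}[cf.\ \cite{OMT}]
A function $y\in C^1[a,b]$ is \emph{admissible} for \eqref{eq:P} if it has the
given boundary values and $Ky',Hy\in C[a,b]$. An \emph{extremizer} is a local
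minimizer or maximizer of $\cJ$ among admissible functions, with respect to the
norm $\|y\|_\infty+\|y'\|_\infty+\|Ky'\|_\infty+\|Hy\|_\infty$.
\end{defn}

\begin{thm}
\label{thm:momentum}
Let $\alpha,\beta$ be orders, $U=U_{1-\alpha}$ and $V=U_\beta$.
\begin{enumerate}
\item[(a)] Every admissible $y$ satisfies $y'=0$ on $(a,b)\setminus U$ and $y=0$
on $(a,b)\setminus V$. If $y$ is an extremizer, there is a locally absolutely
continuous function $p$ on $V$ such that
\begin{equation}
\label{eq:p}
p=\partial_3F+K^*\partial_4F\ \text{ a.e.\ in }U\cap V,\qquad
p'=\partial_2F+H^*\partial_5F\ \text{ a.e.\ in }V.
\end{equation}
\item[(b)] The last assertion holds with $(a,b)$ in place of $U$ and $V$, for all
Lagrangians, boundary values and extremizers, if and only if $V=(a,b)$ and
$(a,b)\setminus U$ has measure zero.
\item[(c)] If $F\in C^1$ and both $1-\alpha$ and $\beta$ satisfy \eqref{eq:lll}
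with $c>1$, then along every extremizer
$\partial_3F+K^*\partial_4F\in C^1[a,b]$, and \eqref{eq:ELm} holds for all
$t\in[a,b]$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The first assertion is Theorem~\ref{thm:cont}(b). For the second we use the
du Bois-Reymond argument, as in \cite{BOT}. Let $J$ be a component of $V$, and
let $G$ be a primitive on $J$ of the locally integrable function
$\partial_2F+H^*\partial_5F$. Take a continuous $u$ with compact support in
$J\cap U$ and $\int u=0$, and put $\eta(t)=\int_a^tu$. Then $\eta$ has compact
support in $J$. By Theorem~\ref{thm:cont}(a), $y+s\eta$ is admissible for every
real $s$, and
\begin{align*}
0=\frac{d}{ds}\cJ[y+s\eta]\Big|_{s=0}
&=\int_a^b\bigl(\partial_2F\,\eta+\partial_3F\,u+\partial_4F\,Ku
+\partial_5F\,H\eta\bigr)\,dt\\
&=\int_{J\cap U}\bigl(\partial_3F+K^*\partial_4F-G\bigr)u\,dt .
\end{align*}
Hence the last bracket equals a constant almost everywhere in $J\cap U$. Define
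$p$ on $J$ as $G$ plus this constant.

(b) Sufficiency follows from (a). For necessity take $y_a=y_b=0$ and
$F=\varphi(t)v$. Let $\varphi$ be either $(t-a)\mathbf{1}_{(a,b)\setminus U}$, or
$\mathbf{1}_{[a,t_0]}$ with $t_0\in(a,b)\setminus V$. By (a), $\cJ$ vanishes on
all admissible functions, so $y=0$ is a minimizer. If \eqref{eq:p} holds on
$(a,b)$, then $\varphi$ is almost everywhere constant. For the first choice this
forces $(a,b)\setminus U$ to be a null set. For the second it is impossible.

(c) By Theorem~\ref{thm:cont}(c), $U=V=(a,b)$ and both right-hand sides in
\eqref{eq:p} are continuous on $[a,b]$.
\end{proof}

\begin{rem}
For orders continuous off the diagonal, part (c) contains
\cite[Theorem~3.5]{OMT}. Indeed, if $\partial_3F\{y\}\in C^1[a,b]$, as is assumed
there, then \eqref{eq:ELm} splits into \eqref{eq:EL}. The other a priori
hypotheses of \cite{OMT} are therefore redundant.

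Continuity of the orders is not mentioned in \cite{OMT}, but it cannot simply be
omitted. Let $\beta=3/4$, and let $\alpha=1/3$ for rational $t$ and $\alpha=1/4$
otherwise. Admissibility forces $u=\IL{2/3}y'$ to satisfy $u=\IL{1/12}u$, whence
$u=0$ and $y'=0$. For $F=y$ and $y_a=y_b=0$, the function $y=0$ is then a
minimizer, while \eqref{eq:EL} reads $1=0$.
\end{rem}

We now come to the main theorem.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $F\in C^3([a,b]\times\mathbb{R}^4)$, all boundary values and
every extremizer $y$, the functions $\frac{d}{dt}\partial_3F\{y\}$ and
$\DR\partial_4F\{y\}$ exist and are continuous in
\[
\Omega=\bigl\{t\in(a,b):\partial_3^2F\{y\}(t)\neq0\bigr\},
\]
and the Euler--Lagrange equation \eqref{eq:EL} holds at every point of $\Omega$.
\item[(ii)] The conclusion of \textup{(i)} holds for the global minimizers of the
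problems with $F=\frac12v^2+z$ and $F=\frac12(v-\varphi'(t))^2+czw$, where
$\varphi\in C^\infty[a,b]$ and $c\in\mathbb{R}$.
\item[(iii)] $\DR1$ and $\DR\beta_0$ exist and are continuous in $(a,b)$.
\item[(iv)] $\alpha_0\in\cD_1(a,b)$ and $\beta_0\in\cD_0(a,b)$.
\end{enumerate}
\end{thm}

\begin{proof}
The equivalence of (iii) and (iv) is Theorem~\ref{thm:diff}, and (i) clearly
implies (ii). Theorems~\ref{thm:cont}(c) and \ref{thm:momentum}(c) apply, because
$1-\alpha\ge2\varepsilon$ and $\beta\ge2\varepsilon$.

\emph{\textup{(iv)} implies \textup{(i)}.} Let $t_0\in\Omega$ and
$g=\partial_4F\{y\}\in C[a,b]$. By Theorem~\ref{thm:momentum}(c),
\[
\partial_3F\{y\}=p-K^*g,\qquad p\in C^1[a,b].
\]
By the implicit function theorem, on a small interval $J\ni t_0$ both $y'$ and
$g$ are $C^2$ functions of
\[
X(t)=\bigl(t,\ y(t),\ Ky'(t),\ Hy(t),\ p(t)-K^*g(t)\bigr).
\]
Shrink $J$ so that the oscillation of $\alpha_0$ on $J$ is less than
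$\varepsilon$, and put
\[
\lambda_*=\min\Bigl\{\inf_J\alpha_0,\ \mu-\varepsilon\Bigr\}.
\]
Then $\lambda_*+\varepsilon>\sup_J\alpha_0$. By (D1), $\alpha_0$ and $\beta_0$ are
locally $\lambda_*$-H\"older in $J$. Also $K^*1\in C^1(J)$, by (iii).

Suppose that $y'$ and $g$ are locally $\lambda$-H\"older in $J$ for some
$\lambda\in[0,\lambda_*]$. This is true for $\lambda=0$. By
Lemma~\ref{lem:smooth}, $X$ is locally H\"older with exponent
$\min\{\lambda+\varepsilon,\lambda_*\}$, and hence so are $y'$ and $g$. After
finitely many steps we reach $\lambda=\lambda_*$.

Apply Lemma~\ref{lem:smooth} once more, with $\lambda=\lambda_*$. It shows that
every component of $X$ satisfies \eqref{eq:stable}, with $g_1=\alpha_0$,
$g_2=\beta_0$ and $\nu=\lambda_*+\varepsilon$. So the components of $X$ belong to
$\cD_0(J)$, and therefore $g\in\cD_0(J)$. Theorem~\ref{thm:diff}(b) gives
$K^*g\in C^1(J)$. Hence $\partial_3F\{y\}=p-K^*g\in C^1(J)$, and \eqref{eq:ELm}
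becomes \eqref{eq:EL} on $J$.

\emph{\textup{(ii)} implies \textup{(iv)}.} For the Lagrangians in (ii) we have
$\Omega=(a,b)$. Take first $F=\frac12v^2+z$, and let $y'=c_1-K^*1$, with the
constant $c_1$ fitted to the boundary values. For $\eta\in C^1[a,b]$ vanishing at
$a$ and $b$, formula \eqref{eq:ibp} gives
\begin{equation}
\label{eq:model}
\cJ[y+\eta]-\cJ[y]=\int_a^b\bigl((y'+K^*1)\eta'+\tfrac12\eta'^2\bigr)\,dt
=\frac12\int_a^b\eta'^2\,dt .
\end{equation}
Thus $y$ is the unique minimizer. Since $\partial_4F=1$, statement (ii) gives
$K^*1\in C^1(a,b)$, that is, $\alpha_0\in\cD_1(a,b)$.

Now fix $t_0\in(a,b)$. We have
\[
\partial_\sigma k(x,\sigma)
=k(x,\sigma)\bigl(\ln x-\Gamma'(\sigma)/\Gamma(\sigma)\bigr)<0
\]
for small $x>0$, uniformly in $\sigma\in[2\varepsilon,1]$. So we can choose a
smooth $\varphi\ge0$, supported in $(a,t_0)$ close to $t_0$, with
$B_\beta\varphi(t_0)<0$. For small $|c|$, a Neumann series gives a solution
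$y\in C^1[a,b]$ of
\begin{equation}
\label{eq:neumann}
y'(t)=\varphi'(t)-cK^*Hy(t)-c\int_t^bH^*Ky'(s)\,ds,\qquad y(a)=0,
\end{equation}
and $y\to\varphi$ in $C^1[a,b]$ as $c\to0$. Let
$F=\frac12(v-\varphi'(t))^2+czw$. By \eqref{eq:ibp} and \eqref{eq:neumann}, the
first variation at $y$ vanishes. Hence, for $\eta$ as above,
\[
\cJ[y+\eta]-\cJ[y]=\frac12\int_a^b\eta'^2\,dt+c\int_a^bK\eta'\,H\eta\,dt .
\]
The last integral is at most
$\|K^*1\|_\infty\|H1\|_\infty\|\eta'\|_{L_1}^2\le C\int_a^b\eta'^2\,dt$ in
absolute value. Fix $c\neq0$ so small that $B_\beta y(t_0)\neq0$ and that $y$ is
a global minimizer for its own boundary values.

Since $\partial_4F\{y\}=cHy$, statement (ii) gives $K^*Hy\in C^1(a,b)$.
Lemma~\ref{lem:smooth} with $\lambda=\mu-\varepsilon$ gives
\[
\Delta_\rho Hy=B_\beta y\,\Delta_\rho\beta_0
+O\bigl(|\Delta_\rho\beta_0|^2+\rho^\mu\bigr).
\]
In particular $Hy$ is locally H\"older, so $Hy\in\cD_0(a,b)$ by
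Theorem~\ref{thm:diff}(b). Near $t_0$ the function $B_\beta y$ is bounded away
from zero. There, for small $\rho$, the quadratic term can be absorbed, and
$|\Delta_\rho\beta_0|\le C(|\Delta_\rho Hy|+\rho^\mu)$. Consequently
\[
\Delta_\rho\beta_0=\frac{\Delta_\rho Hy}{B_\beta y}
+O\bigl(|\Delta_\rho Hy|^2+\rho^\mu\bigr).
\]
By \eqref{eq:stable}, $\beta_0$ belongs to $\cD_0$ near $t_0$. As $t_0$ was
arbitrary, (iv) follows.
\end{proof}

\begin{cor}
\label{cor}
Let $\alpha,\beta:[a,b]^2\to(0,1)$ be continuous, with continuous partial
derivatives in $\tau$. Suppose that they are H\"older continuous in $t$,
uniformly in $\tau$, with an exponent $\mu>\max_t\alpha(t,t)$. Then statement
\textup{(i)} of Theorem~\ref{thm:main} holds. In particular, it holds for all
$\alpha,\beta\in C^1([a,b]^2;(0,1))$.
\end{cor}

\begin{proof}
We may take $\mu<1$. Then $\alpha_0$ and $\beta_0$ are $\mu$-H\"older, so
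Assumption~\ref{ass} holds. Statement (iv) holds as well, with absolutely
convergent integrals in (D2).
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

The first example shows that $c>1$ cannot be weakened to $c=1$ in
Theorem~\ref{thm:momentum}(c).

\begin{ex}
Let the order $\sigma$ depend only on $r=t-\tau$ and be equal to $(\ln\ln L)/L$
for small $r$, where $L=\ln(1/r)$. By \eqref{eq:gamma},
\[
k(r,\sigma)\ge\frac{\ln\ln L}{rL\ln L},
\]
which is not integrable at $r=0$. Hence $U_\sigma$ is empty. If $1-\alpha=\sigma$
or $\beta=\sigma$, then $y=0$ is the only admissible function with zero boundary
values. It is a minimizer for $F=y$, and \eqref{eq:ELm} reads $0=1$.
\end{ex}

In the second example the validity of \eqref{eq:EL} at a point is decided by the
value of the order at that point.

\begin{ex}
Let $\beta=1/2$, $\frac14\le c_0\le\frac34$, and
\[
\alpha(t,\tau)=\alpha_0(t)
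=c_0+\frac1{20}\sum_{m=0}^\infty2^{-m/2}\cos(2^mt).
\]
This function takes values in $(0,1)$ and is $\frac12$-H\"older on $\mathbb{R}$.
Consider
\[
\int_a^b\Bigl(\frac12y'(t)^2+\DC y(t)\Bigr)dt\longrightarrow\min,
\qquad y(a)=y_a,\quad y(b)=y_b .
\]
By \eqref{eq:model}, the unique minimizer has $y'=c_1-R1$, and \eqref{eq:EL}
reads $y''=\DR1$. We claim that the two sides exist at $t\in(a,b)$ if and only if
$\alpha_0(t)<1/2$.

If $\alpha_0(t)<1/2$, then $\alpha_0$ belongs to $\cD_1$ near $t$, and
Theorem~\ref{thm:diff}(a) applies. Suppose that $\alpha_0(t)\ge1/2$ and that $R1$
is differentiable at $t$. Lemma~\ref{lem:inverse} with $j=1$ and $\nu=3/4$ gives
\[
\Phi(h):=\int_t^{t+h}\bigl(\alpha_0(s)-\alpha_0(t)\bigr)\,ds=o(|h|^{3/2}).
\]
Moreover $|\Phi(h)|\le C|h|^{3/2}$ on $\mathbb{R}$. We use a standard test for
lacunary series (see \cite{Johnsen}). Let $\psi$ be a Schwartz function such that
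$\zeta\mapsto\int\psi(x)e^{i\zeta x}dx$ is supported in $(1/2,2)$ and equals $1$
at $\zeta=1$. Termwise integration gives
\[
\Bigl|\int_{\mathbb{R}}2^{3m/2}\Phi(2^{-m}x)\psi(x)\,dx\Bigr|=\frac1{40}
\qquad(m\ge0).
\]
By dominated convergence the left-hand side tends to zero. This contradiction
proves the claim.

For $c_0=3/4$ the derivative $y'$ is nowhere differentiable in $(a,b)$, although
the orders satisfy the bounds of \cite{OMT} for large $n$. If $a<0<b$ and $c_0$
is chosen so that $\max\alpha_0=\alpha_0(0)=1/2$, then \eqref{eq:EL} fails at
$t=0$. So the inequality for $\mu$ in Corollary~\ref{cor} must be strict.
\end{ex}

The last example explains why the theorem is stated in the open interval, and why
more regularity is required in $\tau$ than in $t$.

\begin{ex}
Let $\alpha(t,\tau)=\gamma(\tau)$, where $\gamma:[a,b]\to(0,1)$ is continuous, and
let $\beta=1/2$. For $F=\frac12v^2+\varphi(t)z$ with smooth $\varphi$, the
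minimizer has $y'=c_1-K^*\varphi$, as in \eqref{eq:model}. For $\varphi=1$ and
$\varphi=b-t$, the function $K^*\varphi$ equals
\[
\frac{(b-t)^{1-\gamma(t)}}{\Gamma(2-\gamma(t))}
\qquad\text{and}\qquad
\frac{(b-t)^{2-\gamma(t)}}{\Gamma(3-\gamma(t))},
\]
respectively. The second divided by the first is $(b-t)/(2-\gamma(t))$. Thus the
conclusion of Theorem~\ref{thm:main}(i) for these two problems forces
$\gamma\in C^1(a,b)$.

For constant $\gamma$ and $\varphi=1$ we have
$\DR\partial_4F=(b-t)^{-\gamma}/\Gamma(1-\gamma)$, which is unbounded at $b$. So
$(a,b)$ cannot be replaced by $[a,b]$ in Theorem~\ref{thm:main}. For the same
reason this problem violates the a priori hypotheses of \cite{OMT}, whereas it is
covered by Corollary~\ref{cor}.
\end{ex}

\begin{thebibliography}{xx}

\bibitem{Abbas}
H. Abbas, A. Azzouz,
\textit{Fractional Sobolev spaces and variational problems with variable-order
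operators on time scales.}
Preprint (2026). {\tt arXiv:2603.00872}

\bibitem{ATT}
R. Almeida, D. Tavares, D. F. M. Torres,
\textit{The variable-order fractional calculus of variations.}
Springer, Cham, 2019. {\tt arXiv:1805.00720}

\bibitem{BOT}
L. Bourdin, T. Odzijewicz, D. F. M. Torres,
\textit{Existence of minimizers for generalized Lagrangian functionals and a
necessary optimality condition --- application to fractional variational
problems.}
Differential Integral Equations \textbf{27} (2014), 743--766.
{\tt arXiv:1403.3937}

\bibitem{Coimbra}
C. F. M. Coimbra,
\textit{Mechanics with variable-order differential operators.}
Ann. Phys. \textbf{12} (2003), 692--703.

\bibitem{DJ}
G. David, J.-L. Journ\'e,
\textit{A boundedness criterion for generalized Calder\'on--Zygmund operators.}
Ann. of Math. (2) \textbf{120} (1984), 371--397.

\bibitem{Johnsen}
J. Johnsen,
\textit{Simple proofs of nowhere-differentiability for Weierstrass's function
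and cases of slow growth.}
J. Fourier Anal. Appl. \textbf{16} (2010), 17--33.

\bibitem{Lazo}
M. J. Lazo, D. F. M. Torres,
\textit{The DuBois--Reymond fundamental lemma of the fractional calculus of
variations and an Euler--Lagrange equation involving only derivatives of Caputo.}
J. Optim. Theory Appl. \textbf{156} (2013), 56--67.

\bibitem{Lorenzo}
C. F. Lorenzo, T. T. Hartley,
\textit{Variable order and distributed order fractional operators.}
Nonlinear Dynam. \textbf{29} (2002), 57--98.

\bibitem{OMT}
T. Odzijewicz, A. B. Malinowska, D. F. M. Torres,
\textit{Fractional variational calculus of variable order.}
In: Advances in Harmonic Analysis and Operator Theory, Birkh\"auser, Basel,
2013, 291--301. {\tt arXiv:1110.4141}

\bibitem{Noether}
T. Odzijewicz, A. B. Malinowska, D. F. M. Torres,
\textit{Noether's theorem for fractional variational problems of variable order.}
Cent. Eur. J. Phys. \textbf{11} (2013), 691--701. {\tt arXiv:1303.4075}

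\bibitem{Riewe}
F. Riewe,
\textit{Nonconservative Lagrangian and Hamiltonian mechanics.}
Phys. Rev. E (3) \textbf{53} (1996), 1890--1899.

\bibitem{RossSamko}
B. Ross, S. G. Samko,
\textit{Fractional integration operator of variable order in the H\"older spaces
$H^{\lambda(x)}$.}
Internat. J. Math. Math. Sci. \textbf{18} (1995), 777--788.

\bibitem{SKM}
S. G. Samko, A. A. Kilbas, O. I. Marichev,
\textit{Fractional integrals and derivatives.}
Gordon and Breach, Yverdon, 1993.

\bibitem{SamkoRoss}
S. G. Samko, B. Ross,
\textit{Integration and differentiation to a variable fractional order.}
Integral Transform. Spec. Funct. \textbf{1} (1993), 277--300.

\bibitem{Herglotz}
D. Tavares, R. Almeida, D. F. M. Torres,
\textit{Fractional Herglotz variational problems of variable order.}
Discrete Contin. Dyn. Syst. Ser. S \textbf{11} (2018), 143--154.
{\tt arXiv:1703.09104}

\bibitem{Zygmund}
A. Zygmund,
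\textit{Smooth functions.}
Duke Math. J. \textbf{12} (1945), 47--76.

\end{thebibliography}

\end{document}
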